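\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{\emph{\roman{enumi}.}}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\ii}{\pmb{i}}

\title{Optimal Physically Realizable Controllers for\\ Multi-Level Quantum Systems with Accessible Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
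\maketitle

\begin{abstract}
This paper treats optimal field-mediated coherent feedback for an $n$-level quantum plant. The cost is the long-run average of a plant observable plus the control power. If every output field returns to the controller, then the best steady-state cost over controllers of any dimension equals the best one over $n$-level controllers. If the plant is also controllable, this cost is the value of a semidefinite program given by a Riccati inequality. It is then approached by explicit, globally stabilizing, physically realizable controllers, and $n$ levels suffice for almost every plant. With two or more control fields and for almost all data, these controllers outperform all measurement-based feedback that acts through coherent drives. If a single output field is lost, finite-level controllers can be worse than an infinite-dimensional one by an arbitrary factor, and no algorithm approximates their best steady-state cost within a constant factor.
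\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that is itself a quantum system cannot be given arbitrary coefficients. They must satisfy the nonlinear equations known as \emph{physical realizability} conditions. These conditions are wanted mainly for design: one would like to find the best controller among all those that quantum mechanics allows. For a multi-level plant this raises two difficulties. The constraints are not convex, and there is no evident bound on the number of levels that the controller should have.

For linear systems, realizability was characterized in \cite{JNP}, and the coherent LQG problem was reduced in \cite{NJP} to a matrix inequality with a rank constraint. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James \cite{D12,D16} developed realizability conditions for $n$-level systems, with coherent synthesis as their motivation. Related work covers design by dissipation inequalities \cite{JG}, the structure of finite-level systems \cite{GZP}, and their optimization by classical control signals \cite{VPS}. Advantages of coherent over measurement-based feedback have been established for particular tasks \cite{NJP,HM,JWW}. None of these works finds the optimal coherent controller of a multi-level plant or bounds its size.

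The main contribution here, in Section~\ref{sec:optimal}, is a solution of this problem for a long-run average cost when all the output fields of the plant are available to the controller. An $n$-level controller then maintains every steady state that a larger one can, with no more power (Theorem~\ref{th:levels}). For controllable plants, the optimal cost is given by one linear matrix inequality and is approached by globally stabilizing controllers (Theorem~\ref{th:riccati}). The bound of $n$ levels is sharp. With at least two control fields, measurement feedback through coherent drives is strictly worse for almost all data (Theorem~\ref{th:gap}). A second contribution is that the hypothesis on the outputs is essential. With one lost field, no finite number of levels need be nearly optimal, and the best finite-level steady-state cost is not computable (Theorem~\ref{th:loss}).

Several ideas are borrowed. The convex program is a noncommutative analogue of Manne's linear program for Markov decision processes \cite{Manne}. The use of purifications to make a quantum strategy problem convex is known from query complexity \cite{BSS,BY}, and Yolcu \cite{Yolcu} applied it to state conversion in discrete time. The controller of Theorem~\ref{th:levels} extends the coherent absorber of Stannigel, Rabl and Zoller \cite{SRZ}, which is the case in which nothing is fed back. Stabilization rests on excluding unwanted dark states, as in \cite{Kraus}. Undecidability is obtained by a reduction from a theorem of Slofstra \cite{Slofstra}. For undecidability in classical partially observed control, see \cite{MHC}.

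Section~\ref{sec:model} describes the feedback loop and the cost. Section~\ref{sec:prelim} introduces the convex program and collects lemmas. Section~\ref{sec:optimal} constructs the controllers, Section~\ref{sec:loss} treats a lost field, and Section~\ref{sec:concl} concludes.

\section{Open Multi-Level Quantum Systems in Feedback}\label{sec:model}

The \emph{plant} has Hilbert space $\C^n$, Hamiltonian $H$, and operators $L_1,\dots,L_m$ coupling it to $m$ boson fields $W_k$ in the vacuum state. With $^*$ denoting the adjoint, put
\[
K=-\ii H-\tfrac12\sum_k L_k^*L_k,\qquad
\cL(X)=K^*X+XK+\sum_k L_k^*XL_k .
\]
Plant operators and output fields obey the quantum stochastic differential equations (QSDEs)
\[
dX=\cL(X)\,dt+\sum_k\big([X,L_k]\,dW_k^*+[L_k^*,X]\,dW_k\big),
\qquad dY_k=L_k\,dt+dW_k .
\]
Letting $X$ run over the generators of $SU(n)$ gives the bilinear QSDE of \cite{D12}. The first $p\ge1$ fields are \emph{control fields}, and the others are noise. The index $j$ always ranges over $1,\dots,p$.

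A \emph{controller} is an open system on a separable Hilbert space $\fK$, with bounded coefficients. Its number of levels is $\dim\fK$. It meets the control fields before the plant through couplings $M_j$, so the plant receives $dW_j+M_j\,dt$. It then meets the plant outputs, and any finite number of auxiliary vacuum fields, through couplings $N_k$, and scatters these fields by a unitary matrix $S$ of operators on $\fK$. Its Hamiltonian is $H_c$. As in \cite{NJP}, there is no direct feedthrough from plant outputs to plant inputs.

Set $M_k=0$ for $k>p$, and $L_k=0$ on auxiliary fields. Field $k$ is \emph{lost} if the controller has no access to its output, that is, if $N_k=0$ and $S_{kl}=S_{lk}=\delta_{kl}$ are imposed. The plant is \emph{lossless} if no field is lost. This is a condition on the wiring only, and a lossless plant can be strongly dissipative.

The closed loop is the series product $(S,0,0)\triangleleft(I,N,H_c)\triangleleft(I,L,H)\triangleleft(I,M,0)$; see \cite{GJ}. Omitting tensor factors $I$, its generator on $\C^n\otimes\fK$ is
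\[
\cG(X)=\bK^*X+X\bK+\sum_k\bL_k^*X\bL_k,
\]
where
\begin{equation}\label{eq:loop}
V_k=M_k+L_k+N_k,\qquad \bL_k=\sum_l S_{kl}V_l,\qquad
\bK=K+K_c-\sum_k\big(L_k^*M_k+N_k^*L_k\big),
\end{equation}
and $K_c=-\ii H_c-\sum_k(\frac12M_k^*M_k+\frac12N_k^*N_k+N_k^*M_k)$. It is convenient to use $K_c$ as a design variable in place of $H_c$.

\begin{definition}
Data $(S,M,N,K_c)$ with $S$ unitary are \emph{physically realizable} if $H_c$ is self-adjoint, or equivalently if
\begin{equation}\label{eq:PR}
\Delta\triangleq K_c+K_c^*+\sum_k(M_k+N_k)^*(M_k+N_k)=0 .
\end{equation}
Only such data are called a controller. A finite-level controller is \emph{stabilizing} if the closed-loop state $\sigma_t$ converges to a limit that does not depend on $\sigma_0$.
\end{definition}

Fix a self-adjoint plant operator $Q$. The photon flux sent into the plant is $\sum_jM_j^*M_j$, and the cost is
\begin{equation}\label{eq:cost}
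J=\limsup_{T\to\infty}\frac1T\int_0^T\Tr\sigma_t\Big(Q+\sum_jM_j^*M_j\Big)\,dt .
\end{equation}
Let $J_d$ be the infimum of $J$ over all controllers with at most $d$ levels and all initial states $\sigma_0$. For finite $d$, the time averages of $\sigma_t$ converge to a stationary state, so $J_d$ is the best steady-state cost. Put $J_{\rm fin}=\inf_{d<\infty}J_d$, and let $J_\infty$ be the infimum when infinite-dimensional controllers are allowed as well. The aim is to compute these numbers and to approach them by stabilizing controllers, for which the choice of $\sigma_0$ plays no role.

\section{Notation and Preliminary Results}\label{sec:prelim}

For a plant operator $X$ and a $p$-tuple $u$ of scalars or operators, define
\begin{align*}
\cL_u(X)&=\cL(X)+\sum_j\big(u_j^*[X,L_j]+[L_j^*,X]u_j\big),\\
\cR(X)&=Q+\cL(X)-\sum_j[L_j,X]^*[L_j,X].
\end{align*}
If $X=X^*$, then $[L_j,X]^*=-[L_j^*,X]$, and completing the square gives
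\begin{equation}\label{eq:square}
Q+\sum_ju_j^*u_j+\cL_u(X)=\cR(X)+\sum_j\big(u_j-[L_j,X]\big)^*\big(u_j-[L_j,X]\big).
\end{equation}
The next definition treats plant operators $U_j$ as a state feedback law, although they need not commute and cannot in general be measured.

\begin{definition}
A density matrix $\rho$ on $\C^n$ and matrices $U_1,\dots,U_p\in\C^{n\times n}$ form a \emph{stationary pair} $(\rho,U)$ if $\Tr\rho\,\cL_U(X)=0$ for all $X$. The pair is \emph{admissible} if every $U_j$ leaves $\ran\rho$ invariant, and \emph{faithful} if $\rho>0$. Its cost is
\[
C(\rho,U)=\Tr\rho\Big(Q+\sum_jU_j^*U_j\Big).
\]
The infimum of $C$ over all stationary pairs is denoted by $\gamma$.
\end{definition}

With $G=K-\sum_jL_j^*U_j$, and $U_k=0$ for $k>p$, stationarity reads
\begin{equation}\label{eq:stat}
G\rho+\rho G^*+\sum_k\big(L_k\rho L_k^*+U_k\rho L_k^*+L_k\rho U_k^*\big)=0 .
\end{equation}
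This equation is linear in $\rho$ and $R_j=U_j\rho$. Consequently $\gamma$ is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\Tr Q\rho+\sum_j\Tr P_j\\
\text{subject to}\quad&\Tr\rho=1,\qquad
\begin{pmatrix}\rho&R_j^*\\R_j&P_j\end{pmatrix}\ge0\quad(j=1,\dots,p),\\
&K\rho+\rho K^*+\sum_kL_k\rho L_k^*+\sum_j\big([R_j,L_j^*]+[L_j,R_j^*]\big)=0 .
\end{aligned}
\end{equation}
Indeed, by Schur complements, the $j$-th block is positive semidefinite exactly when $\rho\ge0$, $R_j=U_j\rho$ and $P_j\ge U_j\rho U_j^*$ for some $U_j$. The program is feasible, since $U=0$ and an open-loop steady state form a stationary pair.

\begin{lemma}\label{le:support}
Let arbitrary matrices $G,L_k,U_k$ and $\rho\ge0$ satisfy \eqref{eq:stat}. If $\ran\rho$ is invariant under all $U_k$, then it is invariant under $G$ and all $L_k$. In particular, the range of a stationary state of a finite-level closed loop is invariant under $\bK$ and all $\bL_k$.
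\end{lemma}

\begin{proof}
Let $E$ be the orthogonal projection onto $\ker\rho$, so that $E\rho=EU_k\rho=0$. Multiplying \eqref{eq:stat} by $E$ on both sides gives $\sum_kEL_k\rho L_k^*E=0$, hence $EL_k\rho=0$. Multiplying it by $E$ on the left only then gives $EG\rho=0$. The last assertion is the case $U=0$.
\end{proof}

\begin{lemma}\label{le:generator}
For any data $(S,M,N,K_c)$ with $S$ unitary, realizable or not, and any plant operator $X$,
\[
\cG(X)=\cL_M(X)+X\otimes\Delta .
\]
\end{lemma}

\begin{proof}
The entries of $S$ commute with $X$, so $\sum_k\bL_k^*X\bL_k=\sum_kV_k^*XV_k$. Expand $\cG(X)$ using \eqref{eq:loop}. Apart from $\cL(X)$ and $X\otimes\Delta$, field $k$ contributes
\[
L_k^*X(M_k+N_k)+(M_k+N_k)^*XL_k-(M_k^*L_k+L_k^*N_k)X-X(L_k^*M_k+N_k^*L_k).
\]
The terms containing $N_k$ cancel, and $M_k^*[X,L_k]+[L_k^*,X]M_k$ remains.
\end{proof}

\begin{lemma}\label{le:average}
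For every plant, controller and initial state, there is an admissible pair $(\rho,U)$ with $C(\rho,U)\le J$. Any limit point of the time averages of the plant state can be taken as $\rho$.
\end{lemma}

\begin{proof}
Let $\bar\sigma_T=T^{-1}\int_0^T\sigma_t\,dt$. The $n\times n$ matrices
\[
\Tr_\fK\bar\sigma_T,\qquad \Tr_\fK(M_j\bar\sigma_T),\qquad \Tr_\fK(M_j\bar\sigma_TM_j^*)
\]
are bounded in $T$. Along a sequence $T\to\infty$ they converge to the given $\rho$ and to some $R_j$ and $P_j$. These limits satisfy the block inequalities of \eqref{eq:sdp}, and the objective there is at most $J$. By Lemma~\ref{le:generator},
\[
\Tr\bar\sigma_T\cL_M(X)=T^{-1}\Tr(\sigma_T-\sigma_0)X\longrightarrow0
\]
for every plant operator $X$, which is the last constraint of \eqref{eq:sdp}. Thus $R_j=U_j\rho$ for a stationary pair of cost at most $J$. Finally, $P_j\le\|M_j\|^2\rho$, so $\ran R_j\subset\ran P_j\subset\ran\rho$ and the pair is admissible.
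\end{proof}

The following notions are needed for stabilization. A set of matrices is \emph{irreducible} if it has no common invariant subspace other than $0$ and the whole space.

\begin{definition}
The plant is \emph{controllable} if $\{K,L_1,\dots,L_m,L_1^*,\dots,L_p^*\}$ is irreducible. It is \emph{regular} if $\{K-\sum_jc_jL_j^*,L_1,\dots,L_m\}$ is irreducible for some $c\in\C^p$.
\end{definition}

By \eqref{eq:loop}, a plant that is not controllable has a proper subspace from which no controller can steer it. Regular plants are controllable. Moreover, almost every $(H,L)$ is regular. Indeed, by Burnside's theorem, irreducibility with $c=0$ is a maximal rank condition on the words in $K$ and the $L_k$. It holds when $L_1$ is diagonal with distinct eigenvalues, the other $L_k$ vanish, and $H$ has no zero entry.

\begin{definition}
Let $\Phi_U(Z)=[K,Z]-\sum_j[L_j^*,Z]U_j$, and let $\mathcal D_U$ be the largest $\Phi_U$-invariant space of matrices that commute with all $L_k$. The tuple $U$ is \emph{detectable} if $\mathcal D_U=\C I$.
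\end{definition}

The space $\mathcal D_U$ contains $I$ and is the kernel of the linear map
\begin{equation}\label{eq:rank}
Z\longmapsto\big([L_k,\Phi_U^{\,i}(Z)]\big)_{1\le k\le m,\ 0\le i<n^2}.
\end{equation}
Hence $U$ is detectable exactly when this map has its largest possible rank, $n^2-1$.

\begin{lemma}\label{le:witness}
If every $U_j$ is a linear combination of $I,L_1,\dots,L_m$, and $\{G,L_1,\dots,L_m\}$ is irreducible, then $U$ is detectable.
\end{lemma}

\begin{proof}
Elements of $\mathcal D_U$ commute with the $U_j$, so $\Phi_U(Z)=[G,Z]$ on $\mathcal D_U$. Let $0\ne Z\in\mathcal D_U$ satisfy $[G,Z]=\mu Z$. Then $\ker Z$ is invariant under $G$ and all $L_k$, so $Z$ is invertible. Taking the trace of $Z^{-1}GZ-G=\mu I$ gives $\mu=0$, and $Z$ is a scalar by Schur's lemma. Thus $I$ is the only eigenvector of $\Phi_U$ in $\mathcal D_U$, up to a factor. If $\dim\mathcal D_U>1$, the Jordan form yields $Z$ with $[G,Z]=I$. This is impossible because a commutator has trace zero.
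\end{proof}

\section{Optimal Physically Realizable Controllers}\label{sec:optimal}

The first theorem shows that every admissible feedback law can be implemented in steady state. Write $\rho=\sum_{a=1}^dr_a\ket a\bra a$ with orthonormal $\ket a$ and all $r_a>0$, and put
\[
\fK=\C^d,\qquad \psi=\sum_{a=1}^d\sqrt{r_a}\,\ket a\otimes\ket a .
\]
If $A$ leaves $\ran\rho$ invariant, define $\widehat A$ on $\fK$ by $\widehat A_{ab}=\sqrt{r_a/r_b}\,A_{ba}$. Then
\begin{equation}\label{eq:mirror}
(A\otimes I)\psi=(I\otimes\widehat A)\psi .
\end{equation}

\begin{theorem}\label{th:levels}
Let the plant be lossless and let $(\rho,U)$ be an admissible pair. Then
\begin{equation}\label{eq:controller}
S=I,\qquad M_j=\widehat U_j,\qquad N_k=-\widehat L_k-\widehat U_k,\qquad
K_c=-\widehat G+\sum_kN_k^*\widehat L_k
\end{equation}
is a physically realizable controller with $\operatorname{rank}\rho$ levels. The pure state $\psi$ is stationary for the closed loop, has plant marginal $\rho$, and has cost $C(\rho,U)$. Consequently,
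\[
J_n=J_{\rm fin}=J_\infty=\inf\{C(\rho,U):(\rho,U)\text{ admissible}\}.
\]
\end{theorem}

\begin{proof}
The operators $\widehat L_k$ and $\widehat G$ exist by Lemma~\ref{le:support}. From \eqref{eq:mirror} one has $M_j\psi=U_j\psi$, $V_k\psi=0$ and
\[
\bK\psi=\Big(K-\sum_jL_j^*U_j\Big)\psi+K_c\psi-\sum_kN_k^*\widehat L_k\psi=G\psi-\widehat G\psi=0 .
\]
Hence $\psi^*\cG(X)\psi=0$ for every plant operator $X$. Also
\[
\psi^*\cL_M(X)\psi=\psi^*\cL_U(X)\psi=\Tr\rho\,\cL_U(X)=0 .
\]
Lemma~\ref{le:generator} now gives $\psi^*(X\otimes\Delta)\psi=0$ for all $X$. The choice $X=\ket a\bra b$ yields $\sqrt{r_ar_b}\,\Delta_{ab}=0$, which proves \eqref{eq:PR}.

The state $\psi$ is stationary because $\bK$ and all $\bL_k$ annihilate it. Its cost is $C(\rho,U)$ because $\|M_j\psi\|=\|U_j\psi\|$. Therefore $J_n$ is at most the stated infimum. That infimum is at most $J_\infty$ by Lemma~\ref{le:average}, and $J_\infty\le J_{\rm fin}\le J_n$.
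\end{proof}

Thus the change of variables \eqref{eq:controller} turns the quadratic constraint \eqref{eq:PR} into the linear constraint of \eqref{eq:sdp}. Note also that the infimum in Theorem~\ref{th:levels} is that of a polynomial on a semialgebraic set. For every lossless plant with data in $\mathbb Q(\ii)$, it can therefore be computed by quantifier elimination.

The state $\psi$ need not attract other states. However, the loop emits no photons in this state, so an emitted photon can trigger a correction without changing the steady-state cost.

\begin{lemma}\label{le:stable}
Let the plant be lossless, and let $(\rho,U)$ be a faithful stationary pair with $U$ detectable. Then there is a stabilizing controller with $n$ levels, plant steady state $\rho$ and cost $C(\rho,U)$. There is also one with $S=I$ and $(m+1)n$ levels.
\end{lemma}

\begin{proof}
Start from \eqref{eq:controller}. Let $T_1,\dots,T_{n^2}$ be the Weyl unitaries on $\fK=\C^n$, which satisfy $\sum_aT_a^*AT_a=n(\Tr A)I$. Group each output with $n^2-1$ uncoupled auxiliary fields. On each group, let $S$ be the Fourier matrix followed by $\operatorname{diag}(T_1,\dots,T_{n^2})$. Then $\bK$ is unchanged, and the closed-loop couplings are $T_aV_k/n$.

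Put $\Pi=\psi\psi^*$. Since $\bK+\bK^*=-\sum_kV_k^*V_k$, one has $\bK^*\psi=0$, and so
\begin{equation}\label{eq:lyap}
\cG(\Pi)=\frac1n\sum_kV_k^*(\rho\otimes I)V_k\ge0 .
\end{equation}
Let $\sigma$ be a stationary state. Then $\Tr\sigma\cG(\Pi)=0$, so every $V_k$ vanishes on $\ran\sigma$. By Lemma~\ref{le:support}, $\ran\sigma$ is invariant under $\bK$.

Since $\rho>0$, every vector of $\C^n\otimes\fK$ equals $Z\psi$ for a unique plant operator $Z$. One has $V_kZ\psi=[L_k,Z]\psi$. If $Z$ commutes with all $L_k$, then also
\[
\bK Z\psi=[\bK,Z]\psi=\Big([K,Z]-\sum_j[L_j^*,Z]M_j\Big)\psi=\Phi_U(Z)\psi .
\]
It follows that $\ran\sigma\subset\mathcal D_U\psi=\C\psi$. Hence $\Pi$ is the only stationary state, and the time averages of every trajectory converge to it. By \eqref{eq:lyap}, $\Tr\sigma_t\Pi$ is nondecreasing. It therefore tends to $1$, and $\sigma_t\to\Pi$.

For the second assertion, tensor $\fK$ with a register having basis $\ket0,\dots,\ket m$. Replace the scattering stage by a stage with $S=I$ and zero Hamiltonian. Give it the coupling $A_k=I\otimes\ket0\bra k$ to field $k$, and the couplings $\ket a\bra b\otimes\ket0\bra k$ to auxiliary fields, for $1\le a,b\le n$ and $1\le k\le m$. By the series product, $\bK$ becomes
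\[
\bK'=\bK-\sum_kA_k^*V_k-\tfrac12\sum_AA^*A,
\]
where the last sum is over all the new couplings. The vector $\psi\otimes\ket0$ is annihilated by $\bK'$ and by all closed-loop couplings $\bL_k'$. Its projection $\Pi'$ therefore satisfies $\cG(\Pi')=\sum_k\bL_k'^{*}\Pi'\bL_k'\ge0$.

For a stationary state $\sigma$, every term of this sum has mean zero. The vectors $(I\otimes\ket b\bra a)\psi$ span $\C^n\otimes\fK$, so the auxiliary terms force the register to be in state $\ket0$. Invariance of $\ran\sigma$ under $\bK'$ then forces $V_k=0$ and $\bK'=\bK$ on $\ran\sigma$. The argument now ends as before.
\end{proof}

The central result of the paper can now be stated.

\begin{theorem}\label{th:riccati}
Let the plant be lossless and controllable.
\begin{enumerate}
\item For every $\epsilon>0$ there is a stabilizing controller with cost at most $\gamma+\epsilon$ and at most $(p+1)^2n$ levels. If the plant is regular, $n$ levels suffice. With finitely many further levels one may also require $S=I$.
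\item One has $J_n=J_\infty=\gamma$. Moreover, $\gamma$ is the largest number for which the Riccati inequality
\begin{equation}\label{eq:riccati}
Q+\cL(X)-\sum_{j=1}^p[L_j,X]^*[L_j,X]\ \ge\ \gamma I
\end{equation}
has a solution $X=X^*\in\C^{n\times n}$.
\item Suppose that a faithful stationary pair $(\rho,U)$ has cost $\gamma$. Then every self-adjoint solution of \eqref{eq:riccati} satisfies it with equality, and $U_j=[L_j,X]$. If in addition only scalars commute with all $L_k$, then a stabilizing $n$-level controller attains $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{i.} Assume first that there is a faithful stationary pair $(\rho^\circ,U^\circ)$ with $U^\circ$ detectable. Choose a stationary pair $(\rho,U)$ of cost less than $\gamma+\epsilon$. For $0<\tau\le1$ put
\[
\rho(\tau)=(1-\tau)\rho+\tau\rho^\circ,\qquad
U_j(\tau)=\big((1-\tau)U_j\rho+\tau U_j^\circ\rho^\circ\big)\rho(\tau)^{-1}.
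\]
By the convexity of \eqref{eq:sdp}, this is a faithful stationary pair of cost at most $(1-\tau)C(\rho,U)+\tau C(\rho^\circ,U^\circ)$. The minors of order $n^2-1$ of the map \eqref{eq:rank} are rational functions of $\tau$, and one of them is nonzero at $\tau=1$. Hence $U(\tau)$ is detectable for all but finitely many $\tau$. For a suitable small $\tau$, Lemma~\ref{le:stable} gives the required $n$-level controller, as well as one with $S=I$.

If the plant is regular, take $U_j^\circ=c_jI$. Then \eqref{eq:stat} is the stationarity equation of the plant with a modified Hamiltonian, so some density matrix $\rho^\circ$ solves it. This pair is faithful by Lemma~\ref{le:support}, and $U^\circ$ is detectable by Lemma~\ref{le:witness}.

If the plant is only controllable, adjoin an uncoupled system $\C^{p+1}$ with zero Hamiltonian and its own noise fields. Its couplings are all the matrix units $E_{ab}$, $0\le a,b\le p$, together with a second copy of $E_{11},\dots,E_{pp}$. A stationary pair $(\rho,U)$ of the plant gives the stationary pair $(\rho\otimes I/(p+1),U\otimes I)$ of the enlarged plant, with the same cost. The value of \eqref{eq:sdp} therefore does not increase.

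For the enlarged plant take $U_j^\circ=E_{jj}$. The second copies supply the terms $U_j^\circ\rho\,U_j^{\circ*}$ in \eqref{eq:stat}. Thus \eqref{eq:stat} is the stationarity equation of a Lindblad generator with couplings $L_j+E_{jj}$, $L_{p+1},\dots,L_m$ and $E_{ab}$. Let $\rho^\circ$ be a stationary state of this generator. By Lemma~\ref{le:support}, applied to these couplings with $U=0$, the range of $\rho^\circ$ is invariant under $G$, all $L_k$ and all $E_{ab}$.

This set is irreducible. Indeed, a subspace invariant under the $E_{ab}$ has the form $\mathcal T\otimes\C^{p+1}$. Its invariance under $G$ means that $\mathcal T$ is invariant under $K$ and every $K-L_j^*$. If $\mathcal T$ is invariant under the $L_k$ as well, then it is trivial by controllability. So $\rho^\circ>0$, and $U^\circ$ is detectable by Lemma~\ref{le:witness}.

The first paragraph now gives a stabilizing controller with $(p+1)n$ levels for the enlarged plant. Regard the adjoined system and its fields as part of the controller. This leaves the closed loop unchanged, and gives a controller with $(p+1)^2n$ levels for the original plant. The same applies to the controller with $S=I$.

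\emph{ii.} Theorem~\ref{th:levels} gives $J_n=J_\infty\ge\gamma$, and part \emph{i} gives $J_\infty\le\gamma$. The controllers of part \emph{i} have an invertible plant steady state, so Lemma~\ref{le:average} provides a faithful stationary pair. Choosing $P_j>U_j\rho U_j^*$ shows that \eqref{eq:sdp} is strictly feasible.

By Lagrange duality \cite[Theorem 28.2]{Rock}, the last constraint of \eqref{eq:sdp} then has an optimal multiplier. That is,
\[
\gamma=\max_{X=X^*}\ \inf_{\rho,U}\ \Tr\rho\Big(Q+\sum_jU_j^*U_j+\cL_U(X)\Big),
\]
where $\rho$ ranges over all density matrices and $U$ over all tuples. By \eqref{eq:square}, the infimum is the least eigenvalue of $\cR(X)$.

\emph{iii.} Taking the mean of \eqref{eq:square} in the state $\rho$, with $u=U$, gives
\[
0=\Tr\rho\big(\cR(X)-\gamma I\big)+\sum_j\Tr\rho\,\big(U_j-[L_j,X]\big)^*\big(U_j-[L_j,X]\big).
\]
Each term is the mean of a positive semidefinite matrix in an invertible state, so each of these matrices is zero. Under the additional hypothesis every $U$ is detectable, and Lemma~\ref{le:stable} applies.
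\end{proof}

By a Schur complement, \eqref{eq:riccati} is a linear matrix inequality of size $(p+1)n$ in $(X,\gamma)$. In case \emph{iii} the design separates into two steps. A Riccati equation gives the feedback law $[L_j,X]$, and the controller \eqref{eq:controller} applies it by holding a purification of the plant state.

These controllers are compared next with simpler ones. In \emph{measurement-based feedback}, the outputs are measured and the control fields are driven with complex amplitudes $u_j(t)$. The amplitudes depend causally on the record and have finite mean energy on bounded intervals. Whatever the measurement, the conditional plant state $\rho_t$ satisfies \cite{WM}
\begin{equation}\label{eq:filter}
\mathbb E\Tr(\rho_T-\rho_0)Z=\mathbb E\int_0^T\Tr\rho_t\,\cL_{u(t)}(Z)\,dt
\end{equation}
for all plant operators $Z$. The cost is \eqref{eq:cost} with integrand $\mathbb E(\Tr\rho_tQ+\sum_j|u_j(t)|^2)$. No limit is placed on the classical memory.

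\begin{theorem}\label{th:gap}
Consider lossless plants with $n\ge2$.
\begin{enumerate}
\item Let $p\ge2$. For almost every $L$, every $H$, and almost every $Q$, the infimum of the cost over measurement-based feedback is strictly larger than the cost of some stabilizing $n$-level controller.
\item For every $n$ there are a regular plant, with $n^2$ control fields, and a $Q$ such that $J_{n-1}>J_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{i.} For almost every $L$, the set $\{L_1,L_2\}$ is irreducible and the polynomial map
\[
\chi(X)=\big[[L_1,X],[L_2,X]\big]
\]
does not vanish on all self-adjoint $X$. The second property is generic because it holds for $L_1=L_2^*=\ket1\bra2$ and $X=\ket1\bra1$. Fix such an $L$ and any $H$. The plant is regular, so by Theorem~\ref{th:riccati} it suffices to show that the infimum exceeds $\gamma$ for almost every $Q$.

Let $X$ solve \eqref{eq:riccati}, and put $U_j=[L_j,X]$. Given a measurement-based scheme and a horizon $T$, draw the record and a uniform time $t\in[0,T]$. Then draw a unit eigenvector $v$ of $\rho_t$ with probability equal to its eigenvalue, and put $u=u(t)$. By \eqref{eq:filter},
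\begin{equation}\label{eq:drift}
|\mathbb E\,v^*\cL_u(Z)v|\le2\|Z\|/T\qquad\text{for all }Z.
\end{equation}
By \eqref{eq:square}, the average cost on $[0,T]$ differs by at most $2\|X\|/T$ from
\[
\gamma+\mathbb E\,v^*(\cR(X)-\gamma I)v+\sum_j\mathbb E\|(u_j-U_j)v\|^2 .
\]
Suppose that the infimum is at most $\gamma$. Then the last two terms, which are nonnegative, tend to zero along a sequence of schemes and horizons $T\to\infty$. Along a subsequence, the law of $v$ converges weakly to a measure $\nu$ on the unit sphere. Put $\rho=\int vv^*\,d\nu$.

Since $(u_j-U_j)v\to0$ in mean square, $u$ can be replaced by $U$ in the limit of \eqref{eq:drift}. Hence $(\rho,U)$ is a stationary pair. For the same reason, the continuous function $\operatorname{dist}(U_jv,\C v)$ vanishes on the support of $\nu$. Thus $\ran\rho$ is spanned by common eigenvectors of the $U_j$. By Lemma~\ref{le:support} it is invariant under $L_1$ and $L_2$, so $\rho>0$.

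It follows that the $U_j$ are simultaneously diagonalizable, and hence $\chi(X)=0$. Also $\Tr\rho(\cR(X)-\gamma I)=0$ gives $\cR(X)=\gamma I$. Adding a multiple of $I$ to $X$ changes neither $\chi$ nor $\cR$, so one may assume $\Tr X=\gamma$. Then
\[
Q=(\Tr X)I-\cL(X)+\sum_j[L_j,X]^*[L_j,X].
\]
So $Q$ lies in the image of the null set $\{\chi=0\}$ under a polynomial map from the self-adjoint matrices to themselves. This image is a null set.

\emph{ii.} Take $H=0$ and control couplings $L_{ab}=\ket a\bra b$ for $1\le a,b\le n$. This plant is regular. Let $X$ be diagonal with distinct entries $x_a\in(0,\frac12)$, and choose $Q$ so that $\cR(X)=0$. Put
\[
U_{ab}=[L_{ab},X]=(x_b-x_a)L_{ab}.
\]
For diagonal $\rho$, equation \eqref{eq:stat} is the balance equation of the Markov chain with rates $1+2(x_b-x_a)>0$ from $b$ to $a$. It therefore has a faithful solution, whose cost is $0$ by \eqref{eq:square}. Hence $J_n\le0$.

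Let $\kappa$ be the minimum of $\sum_{a,b}|w^*U_{ab}v|^2$ over orthonormal $v,w$. If $\bar w_av_b=0$ for all $a\ne b$, then $v$ and $w$ are multiples of the same basis vector. Therefore $\kappa>0$.

Now take a controller with fewer than $n$ levels and a unit vector $\phi\in\C^n\otimes\fK$. The plant marginal of $\phi$ is singular. Choose a unit vector $w$ in its kernel. Then $(w^*\otimes I)M_{ab}\phi=0$, and the Schmidt decomposition of $\phi$ gives
\[
\sum_{a,b}\|(M_{ab}-U_{ab})\phi\|^2\ge\sum_{a,b}\|(w^*U_{ab}\otimes I)\phi\|^2\ge\kappa .
\]
By Lemma~\ref{le:generator} and \eqref{eq:square} with $u=M$, every stationary state has cost at least $\kappa$. Hence $J_{n-1}\ge\kappa$.
\end{proof}

\section{One Lost Output Field}\label{sec:loss}

This section shows that a single lost field can force the controller to solve an arbitrary system of quadratic operator equations. Consider
\begin{equation}\label{eq:system}
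f_i(z)\triangleq\sum_{a,b=0}^pc^i_{ab}\,z_az_b=0,\qquad i=1,\dots,\ell,
\end{equation}
where $z_0=I$ and the unknowns $z_1,\dots,z_p$ are operators on a nonzero Hilbert space.

The associated plant has the $2p+\ell+4$ levels $s$, $e_0,\dots,e_p$, $g_0,\dots,g_p$, $w_1,\dots,w_\ell$ and $o$. Put $\mu_b=b+1$ and
\begin{align*}
B_a&=\ket{e_a}\bra s+\sum_{i,b}c^i_{ab}\ket{w_i}\bra{e_b},\qquad a=0,\dots,p,\\
D&=-\ket s\bra s+\sum_b\ket{g_b}\big(\bra{e_b}+\mu_b\bra{g_b}\big),\\
F&=B_0^*+\sum_b\big(\ket s+\tfrac12\mu_b\ket{e_b}\big)\bra{g_b}.
\end{align*}
The control couplings are $L_j=B_j^*$. The noise couplings are $B_0^*$, the $\ell$ operators $\ket o\bra{w_i}$, and $D$. Only the field coupled through $D$ is lost. Finally, let $-\ii H=F-F^*$ and $Q=q\ket o\bra o$ with $q>0$.

The mechanism is as follows. The level $o$ is absorbing and costly, and it is fed by the levels $w_i$. The paths $s\to e_b\to w_i$ interfere with total amplitude $f_i(M)$. The lost field allows the plant to return to $s$ after $M_b$ has acted, without informing the controller.

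\begin{lemma}\label{le:gadget}
The plant associated with \eqref{eq:system} has the following properties.
\begin{enumerate}
\item If \eqref{eq:system} has a solution by contractions on $\fK$, then some controller on $\fK$ has cost at most $p$ whenever the plant starts in level $s$.
\item If a controller with $d<\infty$ levels has cost less than $q$ from some initial state, then \eqref{eq:system} has a solution by matrices of size at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Direct calculation gives $K\ket o=K^*\ket o=0$ and
\begin{align*}
K\ket s&=-\tfrac12\ket s-\ket{e_0}-\sum_b\ket{g_b},\qquad
K\ket{g_b}=\ket s-\tfrac12\mu_b^2\ket{g_b},\\
K\ket{e_b}&=\delta_{b0}\ket s-\ket{e_b}-\mu_b\ket{g_b}-\sum_ic^i_{0b}\ket{w_i}.
\end{align*}
Write $\phi_x\in\fK$ for the component of $\phi\in\C^n\otimes\fK$ along level $x$, and put $M_0=I$. If all $\phi_{w_i}$ vanish, then every plant coupling other than $D$ maps $\phi$ into $\ket s\otimes\fK$. For such $\phi$ and any controller, \eqref{eq:loop} gives $(\bK\phi)_o=K_c\phi_o$ and
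\begin{subequations}\label{eq:components}
\begin{align}
(\bK\phi)_{e_b}&=(K_c-I)\phi_{e_b}-M_b\phi_s,\label{eq:ce}\\
(\bK\phi)_{g_b}&=(K_c-\tfrac12\mu_b^2I)\phi_{g_b}-\mu_b\phi_{e_b}-\phi_s,\label{eq:cg}\\
(\bK\phi)_{w_i}&=-\sum_{a,b}c^i_{ab}M_a\phi_{e_b}.\label{eq:cw}
\end{align}
\end{subequations}

\emph{i.} Let $M_1,\dots,M_p$ be the solution. Take $N_j=-M_j$, all other $N_k=0$, $K_c=0$ and $S=I$. Then \eqref{eq:PR} holds and $\bL_k=L_k$. Consider the closed subspace
\[
\cS=\{\phi:\ \phi_o=0,\ \ \phi_{w_i}=0\text{ for all }i,\ \ \phi_{e_b}=M_b\phi_{e_0}\text{ for all }b\}.
\]
For $\phi\in\cS$, equations \eqref{eq:components} give $(\bK\phi)_{e_b}=-M_b(\phi_{e_0}+\phi_s)$ and $(\bK\phi)_{w_i}=-f_i(M)\phi_{e_0}=0$. Thus $\bK\cS\subset\cS$. Each $L_k\phi$ has components only along $s$ and the $g_b$, so $L_k\cS\subset\cS$ as well. A state supported in $\cS$ therefore remains so. Since $\ket s\otimes\fK\subset\cS$, the level $o$ is never occupied, and $J\le\sum_j\|M_j\|^2\le p$.

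\emph{ii.} Let $\sigma$ be the stationary state to which the time averages converge, and now put $\cS=\ran\sigma$. By Lemma~\ref{le:generator}, $\cG(\ket o\bra o)=\sum_i\ket{w_i}\bra{w_i}$. This operator has mean zero in $\sigma$, so $\phi_{w_i}=0$ for all $\phi\in\cS$. Hence \eqref{eq:components} holds on $\cS$.

By Lemma~\ref{le:support}, $\cS$ is invariant under $\bK$. It is also invariant under $D$, because the coupling of a lost field is one of the $\bL_k$. Put
\[
\fK_0=\{\xi\in\fK:\ket s\otimes\xi\in\cS\},\qquad y_b(\phi)=\phi_{e_b}+\mu_b\phi_{g_b}.
\]
The eigenvalues $-1,\mu_0,\dots,\mu_p$ of $D$ are simple. Their spectral projections are $\ket s\bra s$ and $\mu_b^{-1}\ket{g_b}(\bra{e_b}+\mu_b\bra{g_b})$, and these are polynomials in $D$. So for $\phi\in\cS$, both $\ket s\otimes\phi_s$ and $\ket{g_b}\otimes y_b(\phi)$ lie in $\cS$. The $s$-component of $\bK(\ket{g_b}\otimes\xi)$ is $\xi$. Therefore
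\begin{equation}\label{eq:inK0}
\phi_s\in\fK_0\quad\text{and}\quad y_b(\phi)\in\fK_0\qquad\text{for all }\phi\in\cS .
\end{equation}
Furthermore, \eqref{eq:ce} and \eqref{eq:cg} combine to give
\begin{equation}\label{eq:y}
y_b(\bK\phi)=(K_c-\tfrac12\mu_b^2I)\,y_b(\phi)-(1+\tfrac12\mu_b^2)\phi_{e_b}-(M_b+\mu_bI)\phi_s .
\end{equation}
If $\fK_0=0$, then \eqref{eq:inK0} and \eqref{eq:y} give $\phi_s=\phi_{e_b}=\phi_{g_b}=0$ on $\cS$. The plant is then in level $o$ and $J\ge q$, contrary to the hypothesis. Hence $\fK_0\ne0$.

Let $\xi\in\fK_0$ and $\phi=\ket s\otimes\xi$. By \eqref{eq:inK0} and \eqref{eq:y}, $(M_b+\mu_bI)\xi\in\fK_0$, so $\fK_0$ is invariant under every $M_b$. By \eqref{eq:ce} and \eqref{eq:cw},
\[
0=(\bK^2\phi)_{w_i}=f_i(M)\xi .
\]
The restrictions of $M_1,\dots,M_p$ to $\fK_0$ thus solve \eqref{eq:system}.
\end{proof}

Two published results are needed. To a finite system of linear equations $\sum_{a\in I_i}\alpha_a=\beta_i$ over $\mathbb Z_2$, attach the matrix equations
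\begin{equation}\label{eq:binary}
x_a^2=I,\qquad x_ax_b=x_bx_a\ \text{ if $a,b$ lie in a common }I_i,\qquad
\prod_{a\in I_i}x_a=(-1)^{\beta_i}I .
\end{equation}
Slofstra \cite[Corollary 1.4 and Theorem 3.2]{Slofstra}, using a criterion of Cleve and Mittal, showed that no algorithm decides whether \eqref{eq:binary} has a solution by unitary matrices of some finite size. Mal'cev \cite{Malcev} showed that in a finitely generated group of complex matrices, every element other than $I$ has a nontrivial image in some finite quotient.

\begin{theorem}\label{th:loss}
Consider plants with exactly one lost field.
\begin{enumerate}
\item There is a $15$-level plant with a level $o$ such that, for $Q=q\ket o\bra o$ and every $q>0$, one has $J_\infty\le4$ and $J_d=q$ for every finite $d$.
\item Fix an integer $\theta\ge2$. Given $H,L,Q$ with entries in $\mathbb Q(\ii)$ and $Q\ge0$, no algorithm distinguishes the case $J_{\rm fin}\le p$ from the case $J_{\rm fin}\ge\theta p$. In the first case, the number of levels needed for a cost below $\theta p$ is not bounded by any computable function of the data.
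\end{enumerate}
\end{theorem}

\begin{proof}
\emph{i.} Apply Lemma~\ref{le:gadget} to
\[
z_3z_1=I,\qquad z_4z_2=I,\qquad z_3z_2=0,
\]
for which $p=4$ and $\ell=3$. On an infinite-dimensional space, a solution is given by two isometries $z_1,z_2$ with orthogonal ranges and their adjoints $z_3,z_4$. Hence $J_\infty\le4$. For matrices, the first equation makes $z_3$ invertible and the third gives $z_2=0$, which contradicts the second. Hence $J_d\ge q$. The trivial controller with the plant in level $o$ has cost $q$.

\emph{ii.} Introducing unknowns for the partial products puts \eqref{eq:binary} in the form \eqref{eq:system} with integer coefficients. Take the associated plant with $q=\theta p$. If \eqref{eq:binary} has a unitary matrix solution, then $J_{\rm fin}\le p$ by Lemma~\ref{le:gadget}.

Conversely, if $J_{\rm fin}<\theta p$, the lemma gives a matrix solution of \eqref{eq:binary}. The group generated by these matrices and $-I$ has a finite quotient in which $-I$ maps to a nontrivial central involution. In the regular representation of this quotient, the $(-1)$-eigenspace of that involution carries a unitary solution. An algorithm distinguishing the two cases would therefore contradict Slofstra's theorem.

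Finally, suppose that $d$ were a computable bound on the number of levels. Then \eqref{eq:binary} would have a unitary matrix solution exactly when it has a matrix solution of size at most $d$. The latter is decidable by quantifier elimination, which gives the same contradiction.
\end{proof}

Note that Theorem~\ref{th:riccati} is nevertheless robust to weak losses. Add lost fields with couplings of size $\delta$ to a fixed lossless controllable plant. By Lemma~\ref{le:average}, \eqref{eq:square} and \eqref{eq:riccati}, every controller has cost at least $\gamma-O(\delta^2)$. On the other hand, the generator of a stabilized loop has a simple eigenvalue $0$, and its other eigenvalues lie in the open left half-plane. Each stabilizing controller thus remains stabilizing for small $\delta$, with a cost that is continuous in $\delta$. The optimal cost of stabilizing controllers therefore tends to $\gamma$ as $\delta\to0$.

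\section{Conclusions}\label{sec:concl}

The long-run average problem of coherent feedback was solved for $n$-level plants whose outputs all return to the controller. Controllers with $n$ levels were shown to be as good in steady state as controllers of any dimension. For controllable plants, the optimal cost was identified by a Riccati inequality and approached by explicit stabilizing controllers. With one lost field, both the bound on the number of levels and the computability of the best finite-level steady-state cost were shown to fail.

Two questions are left open. The first is whether $n$ levels suffice for nearly optimal global stabilization when a controllable plant is not regular. The second is whether the optimal cost of stabilizing controllers is computable for controllable plants with losses. The plants of Section~\ref{sec:loss} have an absorbing level and do not settle this.

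\end{document}
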